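# LOWER BOUNDS ON THE HANDICAP OF EXTENDED FORMULATIONS OF WEIGHTED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known iteration bounds for sufficient linear weighted complementarity problems (wCP) grow with the handicap $\kappa$. We ask whether $\kappa$ can be lowered by an extended formulation. This is another linear wCP, of any dimension, whose matrices are fixed, whose right-hand side and weights are affine in the original data, and whose solutions yield an exact original solution through a polynomial map. For zero weights, every sufficient problem has a monotone extended formulation. For positive weights this fails. If a strictly feasible sufficient wCP is scale invariant, then no formulation valid for all positive weights improves on the best diagonal scaling. Consequently every $\kappa\ge0$ is the least attainable handicap of a Fisher market with four buyers, two goods and one tax, and the least attainable handicap can be exponential in the dimension for bounded integer data. We also construct, for every even dimension $n\ge 8$, a single central path all of whose extended formulations have handicap at least $n^3/144$.

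**Key words.** weighted complementarity, sufficient matrix, handicap, extended formulation, central path

**AMS subject classifications.** 90C33, 90C51

## 1. Introduction

Potra [13] introduced the weighted complementarity problem and showed that the linear Fisher market leads to a monotone linear wCP. In [14] he carried the theory over to sufficient problems. Sufficient matrices are due to Cottle et al. [4]. By a theorem of Väliaho [17], they are the matrices having the $P_*(\kappa)$ property of Kojima et al. [9] for some $\kappa$, and the least such $\kappa$ is the handicap. The corrector-predictor method of [14] follows a segment in the space of weights, with an iteration bound that contains the factor $1+\kappa$. The bounds of later methods for sufficient wCP also depend on the handicap (see, e.g., [2]). For zero weights, Ma et al. [11] have recently obtained a bound that grows like $\sqrt{1+\kappa}$.

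De Klerk and E.-Nagy [5] showed that the handicap can be exponential in the dimension. However, the handicap depends on how a problem is written, and their example becomes monotone after a diagonal scaling. E.-Nagy and Végh [7] therefore introduced the optimized handicap $\kappa^*$, the infimum of the handicap over all positive diagonal scalings. They gave an algorithm for zero weights that is polynomial in $\kappa^*$ and the input length, and they exhibited $3\times3$ matrices with arbitrarily large $\kappa^*$. To our knowledge, the existing lower bounds on the handicap do not cover reformulations with additional variables and constraints. In particular, they leave open whether every sufficient wCP is a projection of a larger monotone one, in which case the factor $1+\kappa$ could always be traded for dimension.

The aim of this paper is to settle this question for exact formulations with fixed matrices, affine data and polynomial recovery. We obtain three results.

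1. With zero weights and a variable right-hand side, every sufficient problem has a monotone extended formulation, in general of very large size (Theorem 2.2).
2. Suppose that a sufficient wCP is strictly feasible and that the $x$-part of its solution is unchanged when all weights are multiplied by the same positive number. Then the infimum of the handicap over all formulations valid for all positive weights equals $\kappa^*$ (Theorem 3.3). Examples show that this number takes every nonnegative value in dimension four, and that it can be exponential in the dimension.
3. The required handicap can be of order $n^3$ even if the formulation has to reproduce only one of the central paths followed in [14] (Corollary 3.7).

The lower bounds hold for formulations of every size. To prove them we continue the solution to complex weights and locate its poles. A formulation inherits these poles, and its handicap restricts where they can lie.

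Several ideas are borrowed. Extended formulations come from polyhedral combinatorics [18]. The complex central path of a linear program was studied in [6]. For weighted analytic centers, and for likelihood equations more generally, it is known that the escape of complex critical points to the boundary is governed by linear relations among the weights [3, 16]. Proposition 3.1 is a counterpart of this fact for problems that have no objective function. Pairs of subspaces whose maximal minors agree in sign, as in Lemma 2.3, appear in [10]. Theorem 2.2 uses the disjunctive variables of Balas [1]. For continuous solution maps, its conclusion follows from the representation of piecewise affine functions by parametric linear programs in [8].

**Conventions.** As in [14], $uv$ is the componentwise product of two vectors, $e$ is the vector of ones, and $[u;v]$ is a column concatenation. The unit vectors are $e_k$, and $u_F$ is the subvector of $u$ indexed by $F$. The complexification of a real linear or affine space $\mathcal U$ is $\mathcal U_{\mathbb C}$. A *real hyperplane* of $\mathbb C^p$ is the zero set of a nonconstant affine function with real coefficients. For $\kappa\ge0$ we put
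$$\psi_\kappa(\xi)=\xi+4\kappa\max\{\xi,0\},\qquad \Psi_\kappa(u)=\sum_i\psi_\kappa(u_i).$$
The function $\psi_\kappa$ is positively homogeneous and subadditive, and it is additive on numbers of the same sign.

A subset of $\mathbb C^p$ is *constructible* if it is a finite union of sets $\{q_1=\dots=q_l=0,\ q_0\ne0\}$ with polynomials $q_i$. We use Chevalley's theorem, which states that polynomial images of constructible sets are constructible [12].

## 2. Extended formulations

### 2.1. Definitions

A mixed linear wCP asks for $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$ with
$$xs=w,\qquad Ax+Bs+Cy=d,\qquad x,s\ge0. \tag{2.1}$$
Here $w\ge0$, there are $n+m$ linear equations, and $C$ has full column rank. Eliminating $y$ gives the horizontal form, with $n$ linear equations $Qx+Rs=a$. The problem has the $P_*(\kappa)$ property if
$$\Psi_\kappa(uv)\ge0\qquad\forall\,[u;v;h]\in\operatorname{Ker}[A,B,C].$$
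It is sufficient if this holds for some $\kappa$, and monotone if it holds for $\kappa=0$. Its handicap is the least such $\kappa$, or $\infty$ if there is none. Following [7], its optimized handicap $\kappa^*$ is the infimum of the $\kappa$ for which some $\delta\in\mathbb R^n_{++}$ satisfies $\Psi_\kappa(\delta uv)\ge0$ on the kernel.

We need two facts about sufficient problems.

- **(F1)** If $w=0$ and the problem is feasible, then its solution set is nonempty and convex. See [4], or combine [14, Theorems 2.1 and 2.2] with the Frank–Wolfe theorem.
- **(F2)** If the problem is strictly feasible, then it has exactly one solution $[x(w);s(w);y(w)]$ for each $w>0$ [14, Theorems 2.2 and 2.4].

By (F2) and invariance of domain, $[x;s]\mapsto xs$ is a homeomorphism from the set of strictly feasible pairs onto $\mathbb R^n_{++}$.

**Definition 2.1.** Let $f$ be a map, possibly set-valued, from $\Omega\subset\mathbb R^p$ to $\mathbb R^q$. An *extended formulation* of $f$ consists of a mixed linear wCP of any dimension,
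$$XS=W(\omega),\qquad \tilde AX+\tilde BS+\tilde CY=\tilde d(\omega),\qquad X,S\ge0, \tag{2.2}$$
with constant matrices and affine maps $W,\tilde d$, together with a polynomial map $\Pi$. For every $\omega\in\Omega$ we require that (2.2) be solvable and that each of its solutions satisfy $\Pi(\omega,X,S,Y)\in f(\omega)$. The handicap of the formulation is that of $(\tilde A,\tilde B,\tilde C)$.

Solvability implies $W\ge0$ on $\Omega$. The scaling $X=x$, $S=\delta s$, $W=\delta w$ is an extended formulation of $w\mapsto x(w)$. Since $W$ is affine, the segments of weights that define the central paths of [14] are mapped to segments of weights.

### 2.2. Zero weights

**Theorem 2.2.** *Let $(Q,R)$ be a sufficient pair and let $K=\{Qx+Rs: x,s\ge0\}$. The map that assigns to $a\in K$ the solution set of*
$$xs=0,\qquad Qx+Rs=a,\qquad x,s\ge0$$
*has a monotone extended formulation with $W=0$ and with $\Pi$ linear.*

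*Proof.* The kernel of $[Q,R]$ contains no nonzero vector $[u;-u]$. Hence $[Q,R]$ has rank $n$, and the convex cone $K$ has nonempty interior. A complementary matrix is one whose $i$th column is the $i$th column of $Q$ or of $R$, for every $i$. By (F1), the cones generated by these matrices cover $K$. Since $K$ is the closure of its interior, the cones of the nonsingular ones already cover it.

Let $\ell_1^T,\dots,\ell_r^T$ be all the rows of the inverses of the nonsingular complementary matrices, and consider the norm $g(a)=\sum_i|\ell_i^Ta|$. The hyperplanes $\ell_i^Ta=0$ cut $K$ into closed full-dimensional polyhedral cones $K_\nu$, each contained in a nonsingular complementary cone. Thus there is a linear map $T_\nu$ such that $T_\nu a$ is a solution for every $a\in K_\nu$, and each row of $T_\nu$ is zero or one of the $\ell_i^T$. There is also a vector $g_\nu$ with $g_\nu^Ta\le g(a)$ for all $a$, and with equality exactly on $K_\nu$.

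For $a\in K$ consider the convex quadratic program
$$\min\ \frac12\Big(\sum_\nu g_\nu^Ta_\nu\Big)^2-\sum_\nu(g_\nu^Ta)(g_\nu^Ta_\nu)\quad\text{subject to}\quad\sum_\nu a_\nu=a,\ \ a_\nu\in K_\nu. \tag{2.3}$$
After adding the constant $g(a)^2/2$, its objective on the feasible set is
$$\frac12\Big(\sum_\nu g(a_\nu)-g(a)\Big)^2+\sum_\nu\big(g(a)-g_\nu^Ta\big)\,g(a_\nu).$$
This is nonnegative, and it vanishes if all of $a$ is placed in one cone containing $a$. Therefore, at every minimizer, $a_\nu\neq0$ implies $a\in K_\nu$. Moreover $\sum_\nu g(a_\nu)=g(a)$, which by the triangle inequality gives $\sum_\nu|\ell_i^Ta_\nu|=|\ell_i^Ta|$ for all $i$. It follows that
$$0\le z:=\sum_\nu T_\nu a_\nu\le\sum_{\nu:\,a\in K_\nu}T_\nu a .$$
By the convexity in (F1), the right-hand side is a positive multiple of a solution. Hence $z$ is complementary. Since $[Q,R]z=a$, it is a solution.

Finally, write each $a_\nu$ as a nonnegative combination of generators of $K_\nu$, and collect the coefficients in $X$. The KKT conditions of (2.3) take the form
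$$XS=0,\qquad EX=a,\qquad S=pp^TX-Na-E^TY,\qquad X,S\ge0,$$
with constant $E,N,p$ and with $E$ of rank $n$. Every kernel vector satisfies $u^Tv=(p^Tu)^2\ge0$, so this problem is monotone. ∎

### 2.3. Scale invariant problems

We call a wCP *scale invariant* if it can be written as
$$xs=w,\qquad Gx=b,\qquad s=H^Ty,\qquad x,s\ge0, \tag{2.4}$$
where $G,H\in\mathbb R^{m\times n}$ have rank $m$. For $G=H$ this is the weighted analytic center problem.

Among strictly feasible sufficient problems, these are exactly the ones with $x(\lambda w)=x(w)$ for all $\lambda>0$ and $w>0$. In a market, this says that the allocation does not depend on the unit of money. Indeed, (2.4) clearly has this property. Conversely, the property implies that the affine hull of the feasible pairs contains $[x;0]$ whenever it contains $[x;s]$. The hull is then the product of an affine space and a linear space.

Put $\mathcal U=\operatorname{Ker}G$ and $\mathcal V=\operatorname{Ran}H^T$. The inequality defining $\kappa^*$ becomes
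$$\Psi_\kappa(\delta uv)\ge0\qquad\forall\,u\in\mathcal U,\ v\in\mathcal V. \tag{2.5}$$
A nonzero vector of a subspace is *elementary* if its support is minimal. Every vector $u$ of a subspace is a sum of elementary vectors whose nonzero entries have the signs of the corresponding entries of $u$ [15].

**Lemma 2.3.** *(i) For $\delta>0$, inequality (2.5) holds if it holds for elementary $u$ and $v$.*

*(ii) If corresponding $m\times m$ minors of $G$ and $H$ have the same sign in $\{-,0,+\}$, then (2.4) is sufficient.*

*Proof.* Decompose $u=\sum u^i$ and $v=\sum v^k$ as above. The vectors $u^iv^k$ all conform in sign to $uv$, so $\Psi_\kappa(\delta uv)=\sum_{i,k}\Psi_\kappa(\delta u^iv^k)$. This proves (i).

For (ii), let $u\in\mathcal U$ be elementary. By Cramer's rule, $u$ is proportional to the vector of signed maximal minors of some $m+1$ columns of $G$. The same columns of $H$ give $u'\in\operatorname{Ker}H$ with the sign pattern of $u$. Since $v^Tu'=0$ for $v\in\mathcal V$, the vector $uv$ is zero or has entries of both signs. Up to positive multiples there are finitely many elementary vectors, so (2.5) holds with $\delta=e$ and $\kappa$ large. ∎

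**Lemma 2.4.** *A sufficient problem (2.4) splits into independent subproblems of the same form, each with the following properties.*

*(i) If (2.5) holds for some $\kappa$ and some nonzero $\delta\ge0$, then $\delta>0$.*

*(ii) If its optimized handicap is positive, then no real hyperplane contains all the products $uv$ with $u\in\mathcal U$, $v\in\mathcal V$.*

*Proof.* Choose a set $I$ of $m$ columns for which $H_I$ is nonsingular. Then $G_I$ is nonsingular too. Otherwise some nonzero $u\in\mathcal U$ is supported in $I$, and the vector $v\in\mathcal V$ with $v_I=-u_I$ violates sufficiency. We may therefore assume that $G_I$ and $H_I$ are identity matrices, with rows indexed by $I$.

For $i\in I$ and $k\notin I$, let $v$ be the $i$th row of $H$, and let $u\in\mathcal U$ be supported in $I\cup\{k\}$ with $u_k=1$. Then
$$uv=H_{ik}e_k-G_{ik}e_i. \tag{2.6}$$
Sufficiency, applied to $\pm uv$, shows that $G_{ik}$ and $H_{ik}$ both vanish or have the same sign. Join $i$ and $k$ by an edge if they do not vanish. The problem splits along the components of this graph, so we may assume that the graph is connected.

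If (i) failed, $\delta$ would vanish at exactly one end of some edge, and (2.6) or its negative would violate (2.5).

A real hyperplane containing all products contains $0$, so it has an equation $\delta^Tw=0$. By (2.6), $\delta$ has the same sign at both ends of every edge. We may thus take $\delta>0$, and (2.5) holds with $\kappa=0$. This proves (ii). ∎

The optimized handicap of the whole problem is the largest of the optimized handicaps of these subproblems.

## 3. Lower bounds on the handicap

### 3.1. Poles

Let $\Omega\subset\mathbb R^p$ be open and let $f:\Omega\to\mathbb R^q$ be single-valued. A *continuation* of $f$ is a pair of holomorphic maps $\chi:D\to\mathbb C^p$ and $\varphi:D\to\mathbb C^q$ on a connected open set $D\subset\mathbb C^p$, with the following property. Some nonempty open subset $D_0$ of $D\cap\mathbb R^p$ is mapped by $\chi$ homeomorphically onto an open subset of $\Omega$, and $\varphi=f\circ\chi$ on $D_0$. A point $\omega^*\in\mathbb C^p$ is a *pole* of the continuation if there are $\zeta^k\in D$ with $\chi(\zeta^k)\to\omega^*$ and $\|\varphi(\zeta^k)\|\to\infty$.

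Given a formulation (2.2), let $J$ be the set of indices $j$ for which $W_j$ is not identically zero. A *$\kappa$-triple* $(F,\mathcal X,\mathcal S)$ consists of a nonempty set $F\subset J$ and two subspaces $\mathcal X,\mathcal S\subset\mathbb R^F$ such that $\Psi_\kappa(uv)\ge0$ for all $u\in\mathcal X$, $v\in\mathcal S$.

**Proposition 3.1.** *Fix a continuation of $f$ and an extended formulation of $f$ with the $P_*(\kappa)$ property. There are finitely many real hyperplanes and finitely many $\kappa$-triples such that every pole $\omega^*$ either lies on one of the hyperplanes or satisfies, for one of the triples,*
$$W_F(\omega^*)=UV\quad\text{with some } U\in\mathcal X_{\mathbb C},\ V\in\mathcal S_{\mathbb C}. \tag{3.1}$$

*Proof.* *Step 1: removal of the pairs of weight zero.* For each $\zeta\in D_0$ choose a solution of (2.2) with $\omega=\chi(\zeta)$. Record which of the variables $X_j,S_j$ with $j\notin J$ vanish at it. There are finitely many such patterns, so one of them occurs on a set $D_1$ that is dense in a nonempty open subset of $D_0$.

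Let $\mathcal A$ be the affine space of all $(\omega,X,S,Y)$ that satisfy the linear equations of (2.2) and in which the variables of this pattern vanish. Let $\mathcal B$ be its image under the projection onto $(\omega,Z)$, where $Z=[X_J;S_J]$. The set $\chi(D_1)$ lies in no hyperplane, so every $\omega\in\mathbb R^p$ occurs in $\mathcal B$. Hence
$$\mathcal B=\{(\omega,Z): Z\in Z^0(\omega)+L\}$$
for an affine map $Z^0=[X^0;S^0]$ and a linear space $L$. The pattern contains a member of every pair outside $J$. Each vector of $L$ therefore extends to a kernel vector whose products outside $J$ vanish, and so
$$\Psi_\kappa(uv)\ge0\qquad\forall\,[u;v]\in L. \tag{3.2}$$

Let $\zeta\in D_1$, and consider the fiber of $\mathcal A\to\mathcal B$ through the chosen solution. The variables $X_j,S_j$ with $j\notin J$ that are not in the pattern are positive at that solution. Hence all nearby points of the fiber also solve (2.2). The polynomial $\Pi$ equals $\varphi(\zeta)$ at these points, and therefore on the whole fiber. Composing $\Pi$ with an affine right inverse of $\mathcal A\to\mathcal B$, we obtain a polynomial map $\Pi'$ such that the system
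$$Z\in Z^0(\omega)+L_{\mathbb C},\qquad X_JS_J=W_J(\omega),\qquad\Pi'(\omega,Z)=\xi \tag{3.3}$$
has a solution $Z$ whenever $(\omega,\xi)=(\chi(\zeta),\varphi(\zeta))$ with $\zeta\in D_1$. From now on we drop the subscript $J$.

*Step 2: passage to complex parameters.* By Chevalley's theorem, the set of complex $(\omega,\xi)$ for which (3.3) has a complex solution is constructible. One of its finitely many pieces $\{q_1=\dots=q_l=0,\ q_0\neq0\}$ contains $(\chi(\zeta),\varphi(\zeta))$ for a set of $\zeta$ that is dense in a nonempty open subset of $D_0$. By the identity theorem, the functions $q_i(\chi,\varphi)$ with $i\ge1$ vanish on $D$. The function $q_0(\chi,\varphi)$ is not identically zero. Thus (3.3) is solvable at $(\chi(\zeta),\varphi(\zeta))$ for all $\zeta$ in a dense subset of $D$.

Let $\omega^*$ be a pole. After a small perturbation, the points $\zeta^k$ lie in this dense subset. Let $Z^k=[X^k;S^k]$ be corresponding solutions of (3.3), and put $\omega^k=\chi(\zeta^k)$. Since $\Pi'$ is bounded on bounded sets, $\|Z^k\|\to\infty$.

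*Step 3: the limit.* Along a subsequence, $Z^k/\|Z^k\|$ converges to a nonzero vector $[X^\infty;S^\infty]\in L_{\mathbb C}$. The products $X^kS^k$ are bounded, so $X^\infty S^\infty=0$. After exchanging the names of $X_j$ and $S_j$ for some $j$, which preserves (3.2), we have $S^\infty=0$. Let $F$ be the support of $X^\infty$, and define
$$\mathcal X=\{u_F:[u;0]\in L,\ u_j=0\ \forall j\notin F\},\qquad\mathcal S=\{v_F:[u';v]\in L\}.$$
For $u$ and $[u';v]$ as in these definitions, (3.2) gives $\Psi_\kappa((\lambda u+u')v)\ge0$. Dividing by $\lambda$ and letting $\lambda\to\infty$ shows that $(F,\mathcal X,\mathcal S)$ is a $\kappa$-triple. It depends only on $F$ and on the exchanges, so finitely many triples arise.

Put $U=X_F^\infty\in\mathcal X_{\mathbb C}$. From $X^kS^k=W(\omega^k)$ we get
$$\|Z^k\|\,S_F^k\to V:=W_F(\omega^*)/U .$$
In particular $S^k_F\to0$. Since $S_F^k\in S_F^0(\omega^k)+\mathcal S_{\mathbb C}$, the pole belongs to the set
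$$\{\omega\in\mathbb C^p:S_F^0(\omega)\in\mathcal S_{\mathbb C}\},$$
which is defined by real affine equations. If this set is not all of $\mathbb C^p$, it lies in a real hyperplane that depends only on $F$ and the exchanges. Otherwise $S_F^k\in\mathcal S_{\mathbb C}$ for all $k$. Then $V\in\mathcal S_{\mathbb C}$, and (3.1) holds. ∎

The next lemma converts (3.1) into inequalities for $\kappa$.

**Lemma 3.2.** *Let $(F,\mathcal X,\mathcal S)$ be a $\kappa$-triple, and let $U\in\mathcal X_{\mathbb C}$, $V\in\mathcal S_{\mathbb C}$.*

*(i) If $UV$ is real, then $\Psi_\kappa(UV)\ge0$ and $\Psi_\kappa(-UV)\ge0$.*

*(ii) If $UV\neq0$ and its entries lie in a closed sector with vertex $0$ and opening $2\gamma<\pi$, then $4\kappa(\tan\gamma-\gamma)\ge\pi$.*

*Proof.* (i) Write $U=u+\mathrm iu'$ and $V=v+\mathrm iv'$. Then $uv'+u'v=0$ and $UV=uv-u'v'$. Since $(uv)(-u'v')=(uv')^2\ge0$, the two terms never have opposite signs. Hence
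$$\Psi_\kappa(UV)=\Psi_\kappa(uv)+\Psi_\kappa(-u'v')\ge0.$$
The same argument applies to $-U$.

(ii) Multiplying $V$ by a number of modulus one, we may assume that $U_jV_j=r_j\exp(\mathrm i\gamma_j)$ with $r_j\ge0$ and $|\gamma_j|\le\gamma$. For real $\theta$ put
$$u=-\operatorname{Re}(\exp(\mathrm i\theta)U)\in\mathcal X,\qquad v=\operatorname{Re}(\exp(-\mathrm i\theta)V)\in\mathcal S.$$
Then $u_jv_j=\frac12r_j\big(\cos(2\theta+\theta_j)-\cos\gamma_j\big)$ for suitable constants $\theta_j$. Averaging $\Psi_\kappa(uv)\ge0$ over $\theta\in[0,2\pi]$ gives
$$\sum_j r_j\Big(\frac{4\kappa}{\pi}\big(\sin|\gamma_j|-|\gamma_j|\cos\gamma_j\big)-\cos\gamma_j\Big)\ge0 .$$
Some term with $r_j>0$ is nonnegative. For that term $4\kappa(\tan|\gamma_j|-|\gamma_j|)\ge\pi$, and $\tan\gamma-\gamma$ is increasing on $[0,\pi/2)$. ∎

### 3.2. The least handicap of a scale invariant problem

**Theorem 3.3.** *Let (2.4) be sufficient and strictly feasible, with optimized handicap $\kappa^*$.*

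*(i) The infimum of the handicaps of the extended formulations of $w\mapsto x(w)$ on $\mathbb R^n_{++}$ equals $\kappa^*$.*

*(ii) If $\kappa^*>0$, then this map has no monotone extended formulation on any nonempty open subset of $\mathbb R^n_{++}$.*

*Proof.* Diagonal scalings show that the infimum is at most $\kappa^*$, so we may assume $\kappa^*>0$. Take a subproblem from Lemma 2.4 with optimized handicap $\kappa^*$. Fixing the remaining weights turns a formulation of the whole problem into a formulation of this subproblem. We may therefore assume that (i) and (ii) of Lemma 2.4 hold.

Consider a $P_*(\kappa)$ formulation on a nonempty open set $\Omega\subset\mathbb R^n_{++}$. Let $Gx^0=b$, and identify $D=(x^0+\mathcal U_{\mathbb C})\times\mathcal V_{\mathbb C}$ with $\mathbb C^n$ by real affine coordinates. By (F2), the maps $\chi(x,s)=xs$ and $\varphi(x,s)=x$ form a continuation of $w\mapsto x(w)$. For $u\in\mathcal U_{\mathbb C}\setminus\{0\}$ and $v\in\mathcal V_{\mathbb C}$ we have
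$$(x^0+ku)(v/k)\to uv,\qquad\|x^0+ku\|\to\infty\qquad(k\to\infty).$$
Thus $uv$ is a pole.

By Proposition 3.1, the space $\mathcal U_{\mathbb C}\times\mathcal V_{\mathbb C}$ is covered by finitely many sets of three kinds:

- the set $u=0$;
- sets on which $uv$ lies in a fixed real hyperplane;
- sets on which (3.1) holds at $\omega^*=uv$ for a fixed $\kappa$-triple.

The sets of the first two kinds are proper algebraic subsets, by Lemma 2.4(ii). Those of the third kind are constructible, by Chevalley's theorem. A complex vector space is not a finite union of proper algebraic subsets. Hence one set of the third kind contains the complement of a proper algebraic subset, and with it a dense set of real pairs $(u,v)$. For the corresponding $F$, Lemma 3.2(i) and continuity give
$$\Psi_\kappa\big(\pm W_F(uv)\big)\ge0\qquad\forall\,u\in\mathcal U,\ v\in\mathcal V. \tag{3.4}$$

If $\kappa=0$, then (3.4) says that the affine function $e^TW_F$ vanishes at all products $uv$. By Lemma 2.4(ii) it vanishes identically. This is impossible, because its summands are nonnegative on the open set $\Omega$ and are not identically zero. This proves (ii).

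Now let $\Omega=\mathbb R^n_{++}$. Since $W\ge0$ on $\Omega$, we have $W_F(w)=W_F(0)+\Lambda w$ with $W_F(0)\ge0$ and $\Lambda\ge0$. Taking $u=0$ and the minus sign in (3.4) yields $W_F(0)=0$. Hence $\Lambda\ne0$, and $\delta=\Lambda^Te$ is nonnegative and nonzero. By subadditivity,
$$0\le\sum_{j\in F}\psi_\kappa\Big(\sum_i\Lambda_{ji}u_iv_i\Big)\le\sum_i\sum_{j\in F}\Lambda_{ji}\psi_\kappa(u_iv_i)=\Psi_\kappa(\delta uv)$$
for all $u\in\mathcal U$ and $v\in\mathcal V$. Lemma 2.4(i) shows that $\delta>0$. Therefore $\kappa\ge\kappa^*$. ∎

A formulation that is valid for all feasible right-hand sides and all weights can be restricted to one right-hand side, so the lower bound applies to it as well.

### 3.3. Two examples

For $\tau\ge1$ let
$$G=\begin{pmatrix}1&0&1&1\\0&1&1&2\end{pmatrix},\qquad H=\begin{pmatrix}1&0&1&1\\0&1&1&1+\tau\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}. \tag{3.5}$$
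Then (2.4) describes a Fisher market with Leontief utilities and two goods in unit supply, at prices $y$. Buyer $i$ has budget $w_i$ and buys $x_i$ copies of the bundle in column $i$ of $G$. The fourth buyer is taxed on the second good and pays $(1+\tau)/2$ times its price. The problem is strictly feasible, and it is sufficient by Lemma 2.3(ii).

**Corollary 3.4.** *For the data (3.5), the least handicap of an extended formulation of $w\mapsto x(w)$ on $\mathbb R^4_{++}$ is $(\sqrt\tau-1)/4$.*

*Proof.* Up to multiples, the elementary vectors of $\mathcal U$ and $\mathcal V$ are
$$\begin{aligned}
u^1&=(0,1,1,-1),&u^2&=(1,0,-2,1),&u^3&=(1,2,0,-1),&u^4&=(1,1,-1,0),\\
v^1&=(0,1,1,1+\tau),&v^2&=(1,0,1,1),&v^3&=(1,-1,0,-\tau),&v^4&=(1+\tau,-1,\tau,0).
\end{aligned}$$
Applying (2.5) to $u^2v^3=(1,0,0,-\tau)$ and to $-u^3v^2=(-1,0,0,1)$ gives $(1+4\kappa)\delta_1\ge\tau\delta_4$ and $(1+4\kappa)\delta_4\ge\delta_1$. Hence $1+4\kappa\ge\sqrt\tau$.

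Conversely, put $r=\sqrt\tau$, $g=\sqrt{(1+\tau)/2}$, $h=(1+r)/(2g)$ and $\delta=(r,rg,g,1)$. Divide the sum of the positive entries of $\delta u^iv^k$ by the sum of the moduli of its negative entries. The result is the $(i,k)$ entry of
$$\begin{pmatrix}h&g&r/g&r\\ g&h&1/r&g/r\\ r/g&r&h&g\\ r&r/g&1/g&1/h\end{pmatrix}.$$
Since $1\le g\le r$ and $1/g\le h\le r/g$, all these ratios lie in $[1/r,r]$. By Lemma 2.3(i), inequality (2.5) holds with $1+4\kappa=r$. The claim now follows from Theorem 3.3. ∎

Thus, for every $\kappa>0$, some $P_*(\kappa)$ weighted problem has no extended formulation of smaller handicap that is valid for all positive weights. By Theorem 2.2, the same matrices with zero weights admit a monotone one.

The example also shows that $\Pi$ cannot be allowed to be an arbitrary rational map. The wCP
$$XS=(w_1,w_2,w_3,w_4/\tau),\qquad X_1=X_2+X_4,\qquad S=(1-Y,\,Y,\,1,\,1/\tau+Y),\qquad X,S\ge0$$
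is monotone and strictly feasible, and substitution in (2.4) shows that $x(w)=X/(X_1+X_3+X_4)$.

For the second example let $m\ge4$, and put $e_{m+1}=-e_1$ in $\mathbb R^m$. Let $M(\lambda)$ be the $m\times2m$ matrix whose columns, labeled $k'$ and $k''$ for $k=1,\dots,m$, are
$$e_k-\lambda e_{k+1}\qquad\text{and}\qquad\lambda e_k-e_{k+1}.$$

We claim that the sign of each maximal minor of $M(\lambda)$ is constant for $0<\lambda<1$. Regard the columns $k'$ and $k''$ as two copies of the $k$th edge of a cycle whose vertices are the rows. If a minor uses one copy of each edge, it equals $\pm(\lambda^l+\lambda^{m-l})$ for some $l$. Otherwise some edge is unused, and the chosen edges form disjoint paths in which some edges are doubled. The minor vanishes identically unless every component has as many edges as vertices, that is, exactly one doubled edge. In that case, repeated expansion along the rows of leaves gives $\pm\lambda^l(1-\lambda^2)^{l'}$. This proves the claim.

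By Lemma 2.3(ii), problem (2.4) is therefore sufficient whenever $G$ and $H$ are obtained from two such matrices by positive column scalings.

**Corollary 3.5.** *Let $G=3M(1/3)$, $H=2M(1/2)$ and $b=Ge$, so that $n=2m$ and the matrix entries are integers of modulus at most $3$. Then (2.4) is sufficient and strictly feasible, and the handicap $\kappa$ of every extended formulation of $w\mapsto x(w)$ on $\mathbb R^n_{++}$ satisfies*
$$1+4\kappa\ge(3/2)^{m-3}.$$

*Proof.* The choice $x=e$, $y_k=3^{-k}$ is strictly feasible. Put $l=m-3$ and denote the columns of $G$ by $g_{k'}$ and $g_{k''}$. We have
$$g_{1'}-3g_{1''}=8e_2,\qquad 3g_{(m-1)'}-g_{(m-1)''}=8e_{m-1},$$
and $e_{m-1}-3^le_2$ is a combination of $g_{2'},\dots,g_{(m-2)'}$. Hence there is $u\in\mathcal U$, supported on the columns just mentioned, with $u_{1'}=-3^l$ and $u_{(m-1)'}=3$.

Let $v=H^Ty$, where $y_1=2$, $y_k=2^{k-2}$ for $2\le k\le m-1$, and $y_m=2^{l-1}$. Then $v$ vanishes at $1''$, at $(m-1)''$ and at $2',\dots,(m-2)'$. So $uv$ has only two nonzero entries,
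$$(uv)_{1'}=-3\cdot3^l,\qquad(uv)_{(m-1)'}=\tfrac92\cdot2^l .$$
The same construction with $2'',\dots,(m-2)''$ in place of $2',\dots,(m-2)'$ gives these two entries with $-l$ in place of $l$. Apply (2.5) to the first product and to the negative of the second, and multiply the two inequalities. The entries of $\delta$ cancel, leaving $(1+4\kappa^*)^2\ge(3/2)^{2l}$. Theorem 3.3 completes the proof. ∎

### 3.4. A single central path

Consider any sufficient problem (2.1) with a strictly feasible starting point, and put $c=x^0s^0$. After normalizing its parameter, the central path of [14] consists of the solutions for the weights
$$w(t)=(1-t)w+tc,\qquad 0<t\le1.$$
By an extended formulation of the path we mean an extended formulation of $t\mapsto x(w(t))$ on $(0,1)$. An example is a central path of a larger problem that projects onto the given path with the same normalized parameter.

**Theorem 3.6.** *Suppose that a continuation of $t\mapsto x(w(t))$ has a nonreal pole $t^*$, and let $2\gamma=|\arg(t^*/(1-t^*))|\in(0,\pi)$. Then every extended formulation of the path has handicap*
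$$\kappa\ge\frac{\pi}{4(\tan\gamma-\gamma)} .$$

*Proof.* The real hyperplanes of $\mathbb C$ are real points. By Proposition 3.1, (3.1) therefore holds at $t^*$ for some $\kappa$-triple. We have
$$W_F(t^*)=(1-t^*)W_F(0)+t^*W_F(1),$$
where $W_F(0)$ and $W_F(1)$ are nonnegative and not both zero. Hence $W_F(t^*)\ne0$, and its entries lie in the sector spanned by $1-t^*$ and $t^*$. Lemma 3.2(ii) gives the result. ∎

**Corollary 3.7.** *For every even $n\ge8$ there is a sufficient wCP of dimension $n$, with $w\in\{0,1\}^n$ and a strictly feasible starting point satisfying $x^0s^0=e$, such that every extended formulation of its central path has handicap at least $n^3/144$.*

*Proof.* Let $n=2m$ and let $\varepsilon>0$ be small. Obtain $G$ from $M(\varepsilon)$ by doubling the columns $k''$, and put $H=M(1-\varepsilon)$ and $b=e_1$. As shown in Section 3.3, problem (2.4) is sufficient. Let $w_{k'}=1$, $w_{k''}=0$ and $c=e$, so that $w_{k'}(t)=1$ and $w_{k''}(t)=t$.

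Consider the following square system in the unknowns $\xi\in\mathbb C^n$, $\eta\in\mathbb C^m$, $\rho\in\mathbb C$:
$$\xi\,(H^T\eta)=w(t),\qquad G\xi=\rho e_1,\qquad\xi_{1'}=1. \tag{3.6}$$
We first take $\varepsilon=0$. The substitution $\sigma_k=\eta_k-\eta_{k+1}$, with $\eta_{m+1}=-\eta_1$, is invertible. It turns (3.6) into
$$\xi_{1'}=1,\quad\xi_{k'}\sigma_k=1,\quad\xi_{k''}\sigma_k=t,\quad\xi_{(k+1)'}=2\xi_{k''}\ (k<m),\quad\rho=\xi_{1'}+2\xi_{m''}.$$
For $t\ne0$ the solution is
$$\xi_{k'}=(2t)^{k-1},\qquad\sigma_k=(2t)^{1-k},\qquad\xi_{k''}=t(2t)^{k-1},\qquad\rho=1+(2t)^m .$$
In the order $\xi_{1'},\sigma_1,\xi_{1''},\xi_{2'},\dots,\rho$ the Jacobian is triangular with nonzero diagonal.

We apply the implicit function theorem on the compact disc $|t-1/2|\le2/5$. For small $\varepsilon$, system (3.6) has a locally unique solution that is holomorphic in $t$ on this disc and converges uniformly to the one above as $\varepsilon\to0$. For real $t$ in the disc this solution is real, by uniqueness, and $\xi$, $H^T\eta$ and $\rho$ are positive. Then $x=\xi/\rho$ and $y=\rho\eta$ solve (2.4) with weights $w(t)$. In particular the problem is strictly feasible, and (F2) provides the starting point with $x^0s^0=e$. On the open disc minus the zeros of $\rho$, the maps $\chi(t)=t$ and $\varphi=\xi/\rho$ form a continuation of the path. Since $\xi_{1'}=1$, every zero of $\rho$ in the open disc is a pole.

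The point $\hat t=\frac12\exp(\mathrm i\pi/m)$ is a zero of $1+(2t)^m$, and $|\hat t-1/2|=\sin(\pi/(2m))<2/5$. The triangle with vertices $0,1,\hat t$ has angle $\pi/m$ at $0$. Its angle at $1$ is smaller, because $|\hat t|<|1-\hat t|$. The sum of these two angles is $\arg(\hat t/(1-\hat t))$, which is thus less than $2\pi/m$.

By Hurwitz's theorem, for small $\varepsilon$ the function $\rho$ has a nonreal zero $t^*$ near $\hat t$, and for it $\gamma<\pi/m\le\pi/4$. The ratio $(\tan\gamma-\gamma)/\gamma^3$ is increasing and is less than $0.45$ at $\pi/4$. Theorem 3.6 gives
$$\kappa\ge\frac{m^3}{1.8\,\pi^2}>\frac{m^3}{18}=\frac{n^3}{144}.\qquad∎$$

## 4. Conclusions

We have studied how far the factor $1+\kappa$ in the iteration bound of [14] can be lowered by exact reformulations with fixed matrices, affine data and polynomial recovery. For zero weights it can always be removed, although our construction is too large to be of algorithmic use. For strictly feasible, scale invariant sufficient problems, a formulation valid for all positive weights can do no better than diagonal scaling, whatever its size. In this sense the classes $P_*(\kappa)$ form a strict hierarchy for wCP, while they collapse for unweighted problems. A single central path can already force a handicap of order $n^3$.

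These are bounds on formulations, and they do not bound the running time of arbitrary algorithms. They do not cover approximate formulations, and Theorem 3.3 fails for general rational recovery maps. Our method needs poles, so it gives no information about problems defined by a $P$-matrix, whose complex solutions stay bounded for bounded data. Whether extended formulations can improve on diagonal scaling for such problems remains open.
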